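# A short proof of the uniqueness and expansion of the cMSE-optimal threshold under stable jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Brownian motion with constant volatility $\sigma>0$ plus an independent symmetric $Y$-stable process, $0<Y<2$, observed on $[0,1]$ with step $h=1/n$. In [1], the truncation level minimizing the mean square error of the truncated realized variance, conditional on the jump path, is shown to be asymptotically unique and is expanded to second order. We give a short, self-contained proof of a sharper statement. Almost surely, for small $h$, the conditional error has a single positive critical point $\bar\varepsilon_h$, which is its minimizer, and
$$\bar\varepsilon_h^{\,2}=\sigma^2h\Big[(2-Y)\log\tfrac1h+(Y-1)\log\log\tfrac1h+\kappa+o(1)\Big]$$
with an explicit constant $\kappa$. Elementary inequalities reduce both claims to the sign of one i.i.d. sum at deterministic thresholds.

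## 1. Introduction

A basic model for the logarithm of an asset price is $X=\sigma W+J$, where $W$ is a Brownian motion and $J$ is a pure-jump process. The two components represent different risks, and one would like to measure them separately from the increments $\Delta_iX=X_{ih}-X_{(i-1)h}$, $i=1,\dots,n$, with $h=1/n$. The threshold method of Mancini [8] estimates $\sigma^2$ by
$$TRV(\varepsilon)=\sum_{i=1}^n(\Delta_iX)^2I_{\{|\Delta_iX|\le\varepsilon\}}.$$
A low threshold discards Brownian variation and a high one retains jumps, so the choice of $\varepsilon$ matters in finite samples.

Several optimality criteria have been studied. Figueroa-López and Nisen [7] minimized the expected number of misclassified increments under finite activity jumps. Figueroa-López and Mancini [6] minimized the mean square error (MSE), and found the leading term $\sqrt{(2-Y)\sigma^2h\log(1/h)}$ for symmetric $Y$-stable jumps. Figueroa-López, Gong and Han [5] obtained the next two terms for tempered stable jumps with $1<Y<2$. The conditional criterion
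$$cMSE(\varepsilon)=E\big[(TRV(\varepsilon)-\sigma^2)^2\,\big|\,J\big]$$
was introduced in [6] and analysed there for finite activity jumps.

The stable case is treated in [1], which obtains existence, asymptotic uniqueness and a two-term expansion of the cMSE-optimal threshold. The obstacle is that this threshold depends on all the increments of $J$. In [1] the optimality equation is split into three sums, which are estimated at random thresholds in three ranges. The optimum is then located by successive refinements, and uniqueness is derived from a further asymptotic analysis of the equation and its derivative.

Our aim is to prove this result, in the same model, without any probabilistic estimate at a random threshold. The argument has three steps.

1. For every jump path, the sign of one increasing function $S$ gives the sign of $cMSE'$, except where $S$ is very small.
2. For every jump path, $cMSE$ has at most one critical point below an explicit deterministic level.
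3. At a deterministic threshold, $S$ is a sum of bounded i.i.d. variables. One dominated convergence gives its mean, and Bernstein's inequality controls its fluctuations.

Several ingredients come from earlier work. The formula for $cMSE'$, the existence argument, the monotonicity of the functions $g_i$ below and the expansion of the mean in step 3 are in [6]; we reprove them. Comparison with deterministic thresholds is used in [1], and both [1] and [6] approach uniqueness through the sign of a second derivative. The constant $\kappa$ is the one found for the MSE in [5, Corollary 3.2]. The simplification comes from the pathwise steps 1 and 2 and from Lemma 1. Apart from standard facts, we quote only the tail of the stable density and Bernstein's inequality.

Section 2 sets up the problem, Section 3 gives the pathwise results, and Section 4 states the main theorem. Their complete proofs are in Appendix A. Section 5 and Appendix B, which the main theorem does not use, revisit the two auxiliary theorems of [1].

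## 2. The framework and preliminary facts

We work under the assumption of [1].

**A1.** $X_t=\sigma W_t+J_t$ for $t\in[0,1]$, with constant $\sigma>0$. The process $J$ is symmetric $Y$-stable, $0<Y<2$, with Lévy measure $C|x|^{-1-Y}dx$, $C>0$, and is independent of the standard Brownian motion $W$. The observation step is $h=1/n$.

**Notation.** Let $Z$ be a standard Gaussian variable, with density $\phi$. We measure thresholds and jumps in units of $\sigma\sqrt h$:
$$u=\frac{\varepsilon}{\sigma\sqrt h},\qquad x_i=\frac{\Delta_iJ}{\sigma\sqrt h}.$$
For $x\in\mathbb R$, the density of $|Z+x|$ and its truncated second moment are
$$a(x,u)=\phi(u-x)+\phi(u+x)=2\phi(u)\,e^{-x^2/2}\cosh(xu),\tag{1}$$
$$b(x,u)=E\big[(Z+x)^2I_{\{|Z+x|\le u\}}\big]=\int_0^uz^2a(x,z)\,dz.$$
Note that $0<a<1$, $0\le b\le u^2$ and $b(x,\infty)=1+x^2$. We put
$$a_i=a(x_i,u),\qquad b_i=b(x_i,u),\qquad A(u)=\sum_{i=1}^na_i,\qquad S(u)=\sum_{i=1}^nb_i-n.$$
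Primes denote derivatives in $u$, and $\sim$ means that the ratio tends to $1$.

Given $J$, the variables $\Delta_iX/(\sigma\sqrt h)$ are independent with laws $N(x_i,1)$. Expanding the square gives
$$\frac{cMSE}{\sigma^4h^2}=\sum_i\int_0^uz^4a(x_i,z)\,dz+\sum_{i\ne j}b_ib_j-2n\sum_ib_i+n^2.$$
Since $b_i'=u^2a_i$, the derivative of the right side is $u^2F(u)$, where
$$F=\sum_{i=1}^na_ig_i,\qquad g_i=u^2+2\sum_{j\ne i}b_j-2n.$$
The positive critical points of $cMSE$ thus correspond to the zeros of $F$. From $g_i=2S+u^2-2b_i$ we obtain, for $u>0$,
$$|g_i-2S|\le u^2,\qquad g_i'=2u+2u^2(A-a_i)>0.\tag{2}$$

**Two classical results.** First, $J_h$ has the law of $h^{1/Y}J_1$, and $J_1$ has a bounded density $f$ with
$$q(z):=|z|^{1+Y}f(z)\longrightarrow C\quad\text{as }|z|\to\infty\tag{3}$$
([2, Theorem 2.1]; [9, Remark 14.18]). In particular, $q$ is bounded.

Second, if $D_1,\dots,D_n$ are i.i.d. with $|D_i|\le1$, Bernstein's inequality [3, Chapter 2] gives, for $r>0$,
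$$P\Big(\Big|\sum_i(D_i-ED_i)\Big|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2nED_1^2+4r/3}\Big).\tag{4}$$

## 3. Properties of the optimal threshold for every jump path

In this section $x_1,\dots,x_n$ are arbitrary real numbers. The following two inequalities come directly from (1).

**Lemma 1.** *For all $x\in\mathbb R$ and $u>0$:*

*(a) $|b(x,u)-b(0,u)|\le\min(2x^2,u^2)$;*

*(b) $a(x,u)\ge2\phi(u)\,b(x,u)$.*

Part (a) will supply the domination in step 3. Part (b) forces $A$ to be large at the relevant zeros of $F$, which leads to the uniqueness criterion (iii) below.

**Proposition 1.** *Let $v,w>0$ and $L=\sqrt{2\log n}$.*

*(i) $cMSE$ attains its minimum, and every minimizer corresponds to a positive zero of $F$.*

*(ii) If $2S(v)<-v^2$, then $F<0$ on $[0,v]$. If $2S(w)>w^2$, then $F>0$ on $[w,\infty)$.*

*(iii) If $n\ge2$ and $(2n-w^2)\phi(w)\ge L+2$, then $F$ has at most one zero in $(0,w]$.*

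## 4. Asymptotic behaviour of $\bar\varepsilon_h$: expansion and uniqueness

It remains to find the sign of $S$ at deterministic points. The next result expresses $S$ as the contribution of the retained jumps minus that of the discarded Gaussian tail.

**Proposition 2.** *Assume A1. Let $u=u(n)$ be deterministic, with $u\to\infty$ and $u=O(\sqrt{\log n})$, and let $\varepsilon=\sigma\sqrt h\,u$. Then, almost surely,*
$$\frac{S(u)}{u^2}=\frac{2C}{2-Y}\,\varepsilon^{-Y}(1+o(1))-\frac{2n\phi(u)}{u}\,(1+o(1)).$$

The optimal threshold lies where the two terms balance.

**Theorem 1.** *Assume A1. An optimal threshold exists for every $h$. Almost surely, for all sufficiently small $h$, $cMSE$ has exactly one critical point $\bar\varepsilon_h$ in $(0,\infty)$, and this point is its unique minimizer. Moreover, almost surely as $h\to0$,*
$$\frac{\bar\varepsilon_h^{\,2}}{\sigma^2h}=(2-Y)\log\frac1h+(Y-1)\log\log\frac1h+\kappa+o(1),\qquad\kappa=\log\frac{(2-Y)^{1+Y}\sigma^{2Y}}{2\pi C^2}.$$

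**Remark 1.** Theorem 1 covers every solution of $F=0$, with no prior condition on its size. It therefore contains the first-order expansion [1, Proposition 3] and the almost sure uniqueness [1, Corollary 4]. It also contains the almost sure second-order bounds [1, Lemma 2], which locate $\bar\varepsilon_h^{\,2}/(\sigma^2h)$ up to $o(\log\log(1/h))$. Here the error is $o(1)$.

## 5. By-products on the terms within $F$

The two auxiliary theorems of [1] are not needed above. For completeness, we show that they too have short treatments, after correcting a constant in the second. Write $\bar u=\bar\varepsilon_h/(\sigma\sqrt h)$ and $s_{or}=(2\pi)^{-1/2}h^{1-Y/2}(\log\frac1h)^{(1-Y)/2}$.

**Corollary 1.** *Under A1, almost surely,*
$$\phi(\bar u)\sim e^{-\kappa/2}s_{or},\qquad A(\bar u)\sim2n\phi(\bar u),\qquad F'(\bar u)\sim8n^2\bar u^2\phi(\bar u)^2.$$

Up to a change of units, Theorem 2 and Corollary 3 of [1] state the last two relations with $s_{or}$ in place of $\phi(\bar u)$. The factor $e^{-\kappa/2}$ is proportional to $C$ and has to be included. This does not affect the expansion or the uniqueness stated in [1].

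Theorem 1 of [1] concerns the splitting $2\sigma^2hS=H_1+H_2+H_3$. With $I_i=I_{\{|Z+x_i|\le u\}}$ and $E_Z$ denoting expectation over $Z$ only,
$$H_1=2\sigma^2h\sum_i\big(E_Z[Z^2I_i]-1\big),\quad H_2=4\sigma^2h\sum_ix_iE_Z[ZI_i],\quad H_3=2\sigma^2h\sum_ix_i^2E_Z[I_i].$$

**Proposition 3.** *Under A1, uniformly in $u=\varepsilon/(\sigma\sqrt h)\ge1$,*
$$H_1=-2\sigma^2\big(1-b(0,u)\big)+u^{Y-2}O_P(\varepsilon^{2-Y}),\qquad H_2=u^{-1/2}O_P(\varepsilon^{2-Y}).$$
*For deterministic $v=v(n)\ge1$, we have $\sup_{u\le v}H_3=O_P\big((\sqrt h\,v)^{2-Y}\big)$.*

By uniformity, these bounds apply to any random $u\to\infty$, for which $1-b(0,u)\sim2u\phi(u)$. All the cases of [1, Theorem 1] then follow from two comparisons. If $u^2\ge2\log n$, then $u\phi(u)=o(\varepsilon^{2-Y})$. If $1\le u^2\le v^2=(2-Y-p)\log n$ with $0<p<2-Y$, then $(\sqrt h\,v)^{2-Y}=o(u\phi(u))$.

## APPENDIX A: MAIN PROOFS

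### A.1. Proof of Lemma 1

(a) The bound $u^2$ follows from $0\le b\le u^2$. By (1), $a(x,z)\ge(1-x^2/2)\,a(0,z)$. Hence
$$b(x,u)-(1-x^2/2)\,b(0,u)$$
is nondecreasing in $u$, from $0$ at $u=0$ to $3x^2/2$ at $u=\infty$. Since $0\le b(0,u)\le1$, the difference $b(x,u)-b(0,u)$ lies in $[-x^2/2,\,3x^2/2]$.

(b) By (1), $a(x,z)/\phi(z)$ is nondecreasing in $z\ge0$. Therefore
$$b(x,u)\le\frac{a(x,u)}{\phi(u)}\int_0^uz^2\phi(z)\,dz\le\frac{a(x,u)}{2\phi(u)}.\qquad\square$$

### A.2. Proof of Proposition 1

(i) All the $g_i$ are negative near $0$, since $g_i(0)=-2n$, and all are positive for $u>\sqrt{2n}$. As $a_i>0$, $cMSE$ is strictly decreasing in the first range and strictly increasing in the second. It therefore attains its minimum, and does so only at positive critical points.

(ii) By (2), for $u\le v$ we have $g_i(u)\le g_i(v)\le2S(v)+v^2<0$ for every $i$. Likewise, for $u\ge w$ we have $g_i(u)\ge g_i(w)\ge2S(w)-w^2>0$.

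(iii) Let $u\in(0,w]$ be a zero of $F$. By (ii) and (2), at this point
$$|2S|\le u^2,\qquad|g_i|\le2u^2\quad\text{for all }i.\tag{5}$$
Summing Lemma 1(b) over $i$ gives
$$A\ge2\phi(u)(n+S)\ge(2n-u^2)\phi(u)\ge(2n-w^2)\phi(w)\ge L+2.\tag{6}$$
Since $L\ge1$ and $z\phi(z)$ decreases on $[1,\infty)$, we have $|\phi'(z)|\le L\phi(z)+L\phi(L)$ for all real $z$. As $2n\phi(L)<1$, it follows that
$$\sum_i|a_i'|\le L(A+1).\tag{7}$$
Finally, $g_i'\ge2u^2(A-1)$ by (2). Combining these bounds,
$$F'(u)=\sum_ia_ig_i'+\sum_ia_i'g_i\ge2u^2\big[A(A-1)-L(A+1)\big]\ge4u^2>0,$$
where we used $L\le A-2$. A smooth function whose derivative is positive at each of its zeros in an interval has at most one zero there. $\square$

### A.3. Proof of Proposition 2

Define
$$d_u(y)=\frac{b(uy,u)-b(0,u)}{u^2},\qquad D_i=d_u(\Delta_iJ/\varepsilon).$$
Then
$$\frac{S(u)}{u^2}=\sum_iD_i-\frac{n\,(1-b(0,u))}{u^2},\qquad1-b(0,u)=2\int_u^\infty z^2\phi(z)\,dz\sim2u\phi(u).$$
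So it suffices to prove that $\varepsilon^Y\sum_iD_i\to2C/(2-Y)$ almost surely.

By Lemma 1(a), $|d_u(y)|\le\min(2y^2,1)$. Moreover,
$$u^{-2}b(uy,u)=E\big[(y+Z/u)^2I_{\{|y+Z/u|\le1\}}\big],$$
so bounded convergence gives $d_u(y)\to y^2I_{\{|y|<1\}}$ for $|y|\ne1$.

The variables $\Delta_iJ/\varepsilon$ are i.i.d. with the law of $\tau J_1$, where $\tau=h^{1/Y}/\varepsilon\to0$ and $n\tau^Y=\varepsilon^{-Y}$. By (3) and dominated convergence,
$$\varepsilon^Yn\,ED_1=\int_{\mathbb R}d_u(y)\,q(y/\tau)\,\frac{dy}{|y|^{1+Y}}\longrightarrow C\int_{-1}^1|y|^{1-Y}dy=\frac{2C}{2-Y}.$$
The same domination gives $nED_1^2\le nE|D_1|=O(\varepsilon^{-Y})$.

Fix $\eta>0$ and apply (4) with $r=\eta\varepsilon^{-Y}$. For some $c_\eta>0$ and all large $n$,
$$P\Big(\varepsilon^Y\Big|\sum_i(D_i-ED_i)\Big|\ge\eta\Big)\le2\exp\big(-c_\eta\varepsilon^{-Y}\big).$$
This is summable in $n$, because $\varepsilon=O(\sqrt{\log n/n})$. The first Borel–Cantelli lemma, which needs no independence between different $n$, completes the proof. $\square$

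### A.4. Proof of Theorem 1

Existence is Proposition 1(i). For fixed $\theta\in\mathbb R$ and large $n$, define $u_\theta>0$ and $\varepsilon_\theta$ by
$$u_\theta^2=(2-Y)\log n+(Y-1)\log\log n+\kappa+\theta,\qquad\varepsilon_\theta=\sigma\sqrt h\,u_\theta.$$
Since $u_\theta^2\sim(2-Y)\log n$, direct substitution gives
$$\varepsilon_\theta^Y\,\frac{n\phi(u_\theta)}{u_\theta}=\sigma^Yn^{1-Y/2}u_\theta^{Y-1}\phi(u_\theta)\longrightarrow\frac{\sigma^Y(2-Y)^{(Y-1)/2}}{\sqrt{2\pi}}\,e^{-(\kappa+\theta)/2}=\frac{C\,e^{-\theta/2}}{2-Y}.\tag{8}$$
By Proposition 2, almost surely, for all rational $\theta$,
$$\varepsilon_\theta^Y\,\frac{S(u_\theta)}{u_\theta^2}\longrightarrow\frac{2C}{2-Y}\big(1-e^{-\theta/2}\big).\tag{9}$$

Work on this event and fix a rational $\theta>0$. As $\varepsilon_{\pm\theta}\to0$, (9) gives $S(u_{\pm\theta})/u_{\pm\theta}^2\to\pm\infty$. By Proposition 1(ii), for large $n$ every zero of $F$ lies in $(u_{-\theta},u_\theta)$.

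Furthermore, $(2n-u_\theta^2)\phi(u_\theta)=n^{Y/2+o(1)}$ eventually exceeds $L+2$. By Proposition 1(iii) and (i), $F$ then has exactly one zero $\bar u$, and it gives the unique minimizer. Finally, $|\bar u^2-u_0^2|<\theta$ for large $n$, and $\theta>0$ is an arbitrary rational. Hence $\bar u^2-u_0^2\to0$. $\square$

## APPENDIX B: PROOFS FOR SECTION 5

### B.1. Proof of Corollary 1

The first relation restates Theorem 1. By (6), $A(\bar u)\ge(2n-\bar u^2)\phi(\bar u)$. For the matching upper bound, take $w=u_1$, so that $w^2-\bar u^2\to1$. Since $S'=u^2A$ and $A/\phi$ is nondecreasing,
$$S(w)-S(\bar u)\ge\frac{A(\bar u)}{\phi(\bar u)}\int_{\bar u}^wz^2\phi(z)\,dz\sim\big(1-e^{-1/2}\big)\,\bar uA(\bar u).$$
By (8) and (9), $S(w)\sim2(1-e^{-1/2})\,n\bar u\phi(\bar u)$, and $S(\bar u)$ is negligible by (5). Thus $A(\bar u)\sim2n\phi(\bar u)$.

Lastly, (2), (5) and (7) give $F'(\bar u)=2\bar u^2A^2+O(\bar u^2LA)$, and $L=o(A)$. $\square$

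### B.2. Proof of Proposition 3

The summands are even in $x_i$, so let $x\ge0$, $u\ge1$ and $I=I_{\{|Z+x|\le u\}}$. The constants $K$ below do not depend on $x$, $u$ or $n$.

For $H_1$, the function $x\mapsto E[Z^2I]=\int_{-u-x}^{u-x}z^2\phi(z)\,dz$ is even, takes values in $[0,1]$, and has a second derivative bounded uniformly in $u$. Hence
$$|E[Z^2I]-b(0,u)|\le K\min(x^2,1).$$

For $H_2$, we have
$$|xE[ZI]|=x\big(\phi(u-x)-\phi(u+x)\big)\le Ku^{3/2-Y}\min(x^2,x^{Y-1/2}).$$
For $x\le1$, this follows from the mean value theorem and $\sup_{z\ge u-1}|\phi'(z)|\le K/u$. For $x>1$, both $x/u$ and $u/x$ are at most $1+|u-x|$, so $(x/u)^{3/2-Y}\phi(u-x)\le K$.

For $H_3$, which is nondecreasing in $u$, take $u=v$. Then $x^2I\le2v^2+2Z^2$, so $x^2E[I]\le4\min(x^2,v^2)$.

By (3), the density of $x_i$ is at most $Kh^{1-Y/2}|x|^{-1-Y}$. The averages over $i$ of the three minima above therefore have expectations $O(h^{1-Y/2})$, $O(h^{1-Y/2})$ and $O(h^{1-Y/2}v^{2-Y})$, and none of them depends on $u$. Markov's inequality and the identity $h^{1-Y/2}=(\varepsilon/(\sigma u))^{2-Y}$ give the claims. $\square$

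## REFERENCES

[1] *Filtering out infinite activity jumps using uniform thresholding, under conditional mean square error.* Manuscript.

[2] Blumenthal, R. M. and Getoor, R. K. (1960). Some theorems on stable processes. *Trans. Amer. Math. Soc.* **95** 263–273.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford Univ. Press.

[4] Boniece, B. C., Figueroa-López, J. E. and Han, Y. Data-driven fixed-point tuning for truncated realized variations. arXiv:2311.00905. (Related work on data-driven thresholds; not used here.)

[5] Figueroa-López, J. E., Gong, R. and Han, Y. (2022). Estimation of tempered stable Lévy models of infinite variation. *Methodol. Comput. Appl. Probab.* **24**. arXiv:2101.00565.

[6] Figueroa-López, J. E. and Mancini, C. (2019). Optimum thresholding using mean and conditional mean squared error. *J. Econometrics* **208** 179–210. arXiv:1708.04339.

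[7] Figueroa-López, J. E. and Nisen, J. (2013). Optimally thresholded realized power variations for Lévy jump diffusion models. *Stochastic Process. Appl.* **123** 2648–2677.

[8] Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Stat.* **36** 270–296.

[9] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge Univ. Press.
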